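# On exact criteria for termination preservation by definite meta-interpreters

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-interpreter *preserves termination* if it terminates on a program and a query exactly when the program itself does. Serebrenik and De Schreye gave sufficient conditions for this property for *double extended* meta-interpreters, which follow the three clauses of the "vanilla" meta-interpreter.

We give necessary and sufficient conditions for every definite meta-interpreter that reads a definite program through the predicate *clause*. Such a meta-interpreter never turns non-termination into termination if and only if it diverges on all propositional "lasso" programs. On programs whose predicate symbols it does not mention, it never turns termination into non-termination if and only if it terminates on one explicit family of propositional programs. The restriction on symbols cannot be dropped from the second criterion.

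We also show that every complete double extended meta-interpreter preserves non-termination. Termination preservation is undecidable in general, but decidable for function-free double extended meta-interpreters with non-recursive auxiliary predicates.

## 1 Introduction

Tracers, profilers and explanation facilities for logic programs are commonly written as meta-interpreters. Such a tool should not *violate* termination by looping on a terminating program. Nor should it *improve* termination by hiding a loop. Both requirements quantify over all interpreted programs, which makes them hard to verify.

**Example 1.** The "vanilla" meta-interpreter $M_0$ is the following program.

```
solve(true).
solve((A,B)) ← solve(A), solve(B).
solve(A)     ← clause(A,B), solve(B).
```

Pedreschi and Ruggieri (1997) showed that $M_0$ does not violate termination. Serebrenik and De Schreye (2005) showed that it does not improve termination either. □

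The main results of Serebrenik and De Schreye concern *double extended* meta-interpreters, which add arguments and auxiliary calls to the clauses of $M_0$. These do not violate termination if the auxiliary calls terminate. They do not improve termination if they are *restricted*, a condition in three parts that is sufficient but not necessary. The authors leave the meta-interpreter based on lists of goals as future work. They also doubt that preservation conditions can be stated without further information on the meta-interpreter or on the interpreted programs.

**Example 2.** The following meta-interpreter performs iterative deepening. Clause bodies are stored as lists, and *append* has its usual definition.

```
solve(Q)    ← deepen(Q,0).
deepen(Q,N) ← run([Q],N,done).
deepen(Q,N) ← run([Q],N,more), deepen(Q,s(N)).
run([],N,done).
run([A|G],0,more).
run([A|G],s(N),R) ← clause(A,B), append(B,G,G1), run(G1,N,R).
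```

It is not double extended. Moreover, each round restarts the query with the bindings left by an unfinished derivation of the previous round. Its calls therefore need not be variants of calls of the interpreted program. □

Our aim is to characterise termination preservation without prescribing the shape of the meta-interpreter. For a definite meta-interpreter $M$ and definite interpreted programs we prove the following.

- On programs whose predicate symbols $M$ does not mention, $M$ is non-violating if and only if it terminates on an explicit family of propositional programs (Theorem 1).
- On all programs, $M$ is non-improving if and only if it diverges on every propositional *lasso* (Theorem 2).

Together these give the main result, Theorem 3. *If $M$ preserves termination of finite propositional programs, then it preserves termination of all programs whose predicate symbols it does not mention.* No reasoning about variables, unifiers or computed answers of the interpreted program is needed. Example 2 and the goal-list meta-interpreter can then be treated in a few lines.

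For double extended meta-interpreters we replace "restricted" by a necessary and sufficient condition (Theorem 4). In particular, completeness alone implies non-improvement.

The paper is organised as follows. Sections 2 and 3 fix the notation and introduce homomorphisms between interpreted programs. Section 4 treats arbitrary definite meta-interpreters, and Section 5 double extended ones. Section 6 determines how hard the criteria are to decide. Section 7 discusses related work.

## 2 Preliminaries

We use the terminology of Apt (1997). Programs are finite and definite, except in Example 6. Ground instances are taken in one fixed countable language, in which atoms of interpreted programs are also terms.

An *LD-derivation* is an SLD-derivation with the leftmost selection rule. It need not be maximal, and its length is its number of steps. We write $\mathrm{ht}(P,Q)\in\mathbb N\cup\{\infty\}$ for the supremum of the lengths of the LD-derivations of $Q$ in $P$. The query $Q$ *terminates* if its LD-tree is finite. By König's lemma, this is equivalent to $\mathrm{ht}(P,Q)<\infty$.

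A *ground derivation* is a sequence of ground queries. Each step replaces the leftmost atom by the body of a ground clause instance having that atom as its head. We need the following standard form of the Lifting Theorem.

**Lemma 1.**

1. For every LD-derivation $G_0,\dots,G_r$ there is a ground derivation $G'_0,\dots,G'_r$ that uses the same clauses, with each $G'_i$ an instance of $G_i$.
2. Let $G'_0,\dots,G'_r$ be a ground derivation and let $G'_0$ be an instance of $G_0$. Then there is an LD-derivation $G_0,\dots,G_r$ that uses the same clauses, with each $G'_i$ an instance of $G_i$.

*Proof.* For (1), let $\theta_1,\dots,\theta_r$ be the unifiers used. Put $G'_i=G_i\theta_{i+1}\cdots\theta_r\gamma$, where $\gamma$ grounds all remaining variables.

For (2), use induction on $i$. After renaming the clause apart, a single substitution produces both $G'_i$ from $G_i$ and the clause instance used. It unifies the selected atom with the head, so it factors through their most general unifier. Hence $G'_{i+1}$ is an instance of the resolvent. □

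## 3 Basic definitions

A clause body is represented by its *body term*. This is *true*, a single atom, or a right-nested conjunction $(B_1,(B_2,\dots))$. In Sections 3 and 4 one may use the list $[B_1,\dots,B_m]$ instead, with no change to the proofs.

Some meta-interpreters expect further data with each clause, such as a certainty factor. We call these data *labels*.

**Definition 1.** A *meta-interpreter* is a program $M$ in which no clause defines the predicate *clause*, together with

- a tuple $\bar u=(u_1,\dots,u_n)$ of terms, the *initial arguments*, and
- a non-empty set $L$ of $k$-tuples of terms, the *labels*.

Here $n,k\ge0$. We write $\Sigma_M$ for the set of function symbols that occur in arguments of atoms of $M$, in $\bar u$ or in $L$, or that are used to build body terms. Constants outside $\Sigma_M$ are called *fresh*. We assume that there are infinitely many of them.

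**Definition 2.** An *interpreted program* $P$ is a finite set of clauses, each paired with a label from $L$. A clause may occur with several labels. The *clause-encoding* $\mathrm{ce}(P)$ contains the fact $\mathit{clause}(H,B,\ell)$ for each clause with head $H$, body term $B$ and label $\ell$. The variables of $\ell$ are renamed apart from those of $H$ and $B$.

For an atomic query $Q$ we put
$$\mathrm{ht}_M(P,Q)=\mathrm{ht}\bigl(M\cup\mathrm{ce}(P),\ \mathit{solve}(Q,\bar u)\bigr),$$
where $\bar u$ is renamed apart from $Q$.

As usual, *solve*, *clause*, *true* and the comma are reserved symbols. For $k=0$ there is just one, empty, label and we obtain the ordinary encoding by *clause*/2.

The next notions are those of Serebrenik and De Schreye (2005). They allow a set of initial tuples, which amounts to imposing the condition for each tuple in the set.

**Definition 3.** $M$ is *non-violating* on a class of pairs $(P,Q)$ if, throughout the class, $\mathrm{ht}(P,Q)<\infty$ implies $\mathrm{ht}_M(P,Q)<\infty$. It is *non-improving* on the class if the converse implication holds. It *preserves termination* on the class if both hold. When no class is named, all pairs are meant.

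**Definition 4.** A pair $(P,Q)$ is *separated* if no predicate symbol of $P$ or $Q$ belongs to $\Sigma_M$. It is *propositional* if all its atoms are fresh constants.

We also speak of separated and propositional programs. Every pair can be made separated by renaming its predicates, which does not change $\mathrm{ht}(P,Q)$. A separated program may share lists, numerals and other data constructors with $M$.

**Definition 5.** Let $(P,Q)$ be separated, with $Q$ ground. Let $g$ map the ground atoms over the predicate symbols of $P$ and $Q$ to ground atoms. We call $g$ a *homomorphism* from $(P,Q)$ to $(P',Q')$ if

- $g(Q)$ is an instance of $Q'$, and
- for every ground instance $H\leftarrow B_1,\dots,B_m$ of a clause of $P$, the clause $g(H)\leftarrow g(B_1),\dots,g(B_m)$ is an instance of a clause of $P'$ with the same label.

The pair $(P',Q')$ need not be separated.

**Lemma 2.** If there is a homomorphism from $(P,Q)$ to $(P',Q')$, then $\mathrm{ht}_M(P,Q)\le\mathrm{ht}_M(P',Q')$.

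*Proof.* Extend the homomorphism $g$ to a map $h$ on all ground terms. Put $h(t)=g(t)$ where $g$ is defined, and
$$h(f(t_1,\dots,t_m))=f(h(t_1),\dots,h(t_m))$$
elsewhere. By separation, this equation holds for every $f\in\Sigma_M$. Hence $h(t\gamma)=t(h\circ\gamma)$ for every term $t$ over $\Sigma_M$ and every grounding substitution $\gamma$.

Apply $h$ to the arguments of the ground atoms of the meta-program. Ground instances of a clause of $M$ are sent to ground instances of the same clause. Ground instances of facts of $\mathrm{ce}(P)$ are sent to ground instances of facts of $\mathrm{ce}(P')$, by Definition 5 and because labels share no variables with their clauses. Similarly, ground instances of $\mathit{solve}(Q,\bar u)$ are sent to instances of $\mathit{solve}(Q',\bar u)$.

Thus $h$ sends ground derivations of the first meta-program to ground derivations of the second, of the same length. The claim follows from Lemma 1. □

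## 4 Termination of arbitrary definite meta-interpreters

Throughout this section $M$ is an arbitrary meta-interpreter. For non-violation we map the interpreted program *into* a propositional program. For non-improvement we map pieces of propositional programs *into* the interpreted program.

### 4.1 Non-violating LD-termination

In the following programs, $p_i$ stands for an atom of level $i$ that may succeed, and $q_i$ for an atom of level $i$ that fails. Nothing is known about $o$.

**Definition 6.** Let $d\ge1$, let $F\subseteq L$ be finite, and let $p_0,\dots,p_d,q_0,\dots,q_d,o$ be distinct fresh constants. The program $U_d^F$ contains, with every label in $F$, each clause $H\leftarrow B_1,\dots,B_m$ over these constants such that $0\le m\le d$ and one of the following holds.

1. $H=o$.
2. $H=p_i$ and $B_1,\dots,B_m\in\{p_0,\dots,p_{i-1}\}$.
3. $H\in\{p_i,q_i\}$ and, for some $e\le m$, we have $B_1,\dots,B_{e-1}\in\{p_0,\dots,p_{i-1}\}$ and $B_e\in\{q_0,\dots,q_{i-1}\}$.

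Without labels this is a single sequence of programs $U_1,U_2,\dots$

**Lemma 3.** In $U_d^F$ the queries $p_i$ and $q_i$ terminate, and $q_i$ has no refutation.

*Proof.* We use induction on $i$. In a clause of type 2, all body atoms terminate. In a clause of type 3, the atoms $B_1,\dots,B_e$ terminate and $B_e$ has no refutation. So its body fails finitely, and the atoms after $B_e$ are never selected. All clauses for $q_i$ are of type 3. □

The next lemma turns a termination proof for the interpreted program into a bound for the meta-program. Its hypothesis is the acceptability condition of Apt and Pedreschi (1993), imposed only on atoms of finite level.

**Lemma 4.** Let $(P,Q)$ be separated. Suppose that the bodies of $P$ have at most $d$ atoms and that its labels lie in $F$. Let $I$ be a Herbrand model of $P$, and let $|\cdot|$ map ground atoms to $\mathbb N\cup\{\infty\}$. Assume that

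- $|H|>|B_j|$ for every ground instance $H\leftarrow B_1,\dots,B_m$ of a clause of $P$ with $|H|<\infty$ and every $j$ with $B_1,\dots,B_{j-1}\in I$;
- $|Q'|\le d$ for every ground instance $Q'$ of $Q$.

Then $\mathrm{ht}_M(P,Q)\le\mathrm{ht}_M(U_d^F,p_d)$.

*Proof.* By Lemma 1 it suffices to bound $\mathrm{ht}_M(P,Q')$ for each ground instance $Q'$ of $Q$. Define
$$
g(A)=\begin{cases}
p_d&\text{if }A=Q',\\
p_{|A|}&\text{if }|A|<|Q'|\text{ and }A\in I,\\
q_{|A|}&\text{if }|A|<|Q'|\text{ and }A\notin I,\\
o&\text{otherwise.}
\end{cases}
$$
By Lemma 2 it is enough to show that $g$ is a homomorphism to $(U_d^F,p_d)$.

Consider a ground instance $H\leftarrow B_1,\dots,B_m$ of a clause of $P$. If $g(H)=o$, its image is of type 1. Otherwise $|H|\le|Q'|$, and $g(H)$ is $p_i$ or $q_i$ for some $i\ge|H|$. There are two cases.

- All $B_j$ belong to $I$. Then $H\in I$, so $g(H)=p_i$. For every $j$ we have $|B_j|<|H|$, and hence $g(B_j)=p_{|B_j|}$ with $|B_j|<i$. The image is of type 2.
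- Some $B_e$ is the first body atom outside $I$. Then $|B_j|<|H|$ for all $j\le e$. Hence $g(B_j)=p_{|B_j|}$ for $j<e$ and $g(B_e)=q_{|B_e|}$, and all these indices are below $i$. The image is of type 3. □

**Theorem 1.** A meta-interpreter $M$ is non-violating on separated programs if and only if $\mathrm{ht}_M(U_d^F,p_d)<\infty$ for all $d\ge1$ and all finite $F\subseteq L$.

*Proof.* The condition is necessary by Lemma 3.

Conversely, let $(P,Q)$ be separated and terminating. Let $I$ be the set of ground atoms that have a refutation in $P$, and put $|A|=\mathrm{ht}(P,A)$. By Lemma 1, both can equally be defined through ground derivations. In particular, $I$ is a model of $P$.

Let $H\leftarrow B_1,\dots,B_m$ be a ground clause instance with $B_1,\dots,B_{j-1}\in I$. A ground derivation of $H$ can apply this instance, refute $B_1,\dots,B_{j-1}$, and then follow any ground derivation of $B_j$. So $|H|\ge1+|B_j|$. Lemma 1 also gives $|Q'|\le\mathrm{ht}(P,Q)$ for all ground instances $Q'$ of $Q$.

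Hence Lemma 4 applies for sufficiently large $d$ and $F$, and $\mathrm{ht}_M(P,Q)<\infty$. □

The bound in Lemma 4 depends on the interpreted program only through $d$ and $F$. In this sense, an acceptability proof for a separated program can be reused under *every* non-violating meta-interpreter.

### 4.2 Non-improving LD-termination

We first describe the shape of a finite derivation by a propositional program.

**Definition 7.** Consider queries $G_0,\dots,G_r$ and labelled clauses $c_1,\dots,c_r$, where $r\ge0$, built as follows.

- $G_0$ is a single fresh constant $v_0$.
- If $G_{i-1}=(v,G)$, then $c_i$ is $v\leftarrow w_1,\dots,w_m$ and $G_i=(w_1,\dots,w_m,G)$. Here $m\ge0$, and the $w_j$ are distinct fresh constants that have not been used before.

The set $T=\{c_1,\dots,c_r\}$ is a *trace program* with *root* $v_0$. It is *closed* if $G_r$ is empty. Otherwise it is *open*, and the first atom of $G_r$ is its *tip*.

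The atoms of $T$ form an ordered tree, in which the children of an atom are the body atoms of its clause. A constant occurs at most in its own clause and in the clause of its parent. If $T$ is open, the path $v_0,\dots,v_K$ from the root to the tip is its *spine*, of length $K$. The query for a trace program is always its root, and we omit it from the notation.

**Definition 8.** Let $T$ be an open trace program with spine $v_0,\dots,v_K$, and let $0\le i<K$. The program obtained by replacing the tip $v_K$ by $v_i$ is a *lasso*. Its query is $v_0$.

A lasso does not terminate. Its derivation reaches $v_i$, and from $v_i$ it returns to a query that begins with $v_i$.

**Example 3.** The program $\{v_0\leftarrow v_1,w\}$ is an open trace program with tip $v_1$. It yields the lasso $\{v_0\leftarrow v_0,w\}$.

Serebrenik and De Schreye (2005, Section 4) give a sound and complete meta-interpreter that discards a clause when one of its body atoms matches no head. Since $w$ has no clause, that meta-interpreter terminates on this lasso. □

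**Lemma 5.** If $Q$ has an LD-derivation of length $r$ in $P$, then some trace program $T$ with $r$ clauses has a homomorphism to $(P,Q)$. All labels and body lengths of $T$ occur in $P$.

*Proof.* Take a ground derivation of length $r$, as in Lemma 1. Name its initial atom, and every atom occurrence introduced by a step, by a new fresh constant. The clause instances used then become a trace program. Map each constant to the atom that it names. □

An infinite derivation need not be periodic, and its successful subderivations may grow without bound. So there may be no homomorphism from any lasso to a given non-terminating program. However, a meta-derivation of length $N$ reads at most $N$ clauses. It is therefore enough to map all small parts of a lasso.

**Lemma 6.** For $N\ge1$, $b\ge2$ and $\lambda\ge1$ one can compute a number $K(N,b,\lambda)$ with the following property. Let $T$ be an open trace program with at most $b$ atoms in each body, at most $\lambda$ different labels, and a spine of length at least $K(N,b,\lambda)$. Then there is a lasso $\Lambda$ with the same root $v_0$ such that, for every $S\subseteq\Lambda$ with $|S|\le N$, there is a homomorphism from $(S,v_0)$ to $(T,v_0)$.

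*Proof.* Let $v_0,v_1,\dots$ be the spine of $T$. Let $T_j$ be the initial segment of $T$ whose tip is $v_j$. For $j\ge N$, the *window* $W_j$ consists of the clauses of $T_j$ whose heads lie in the subtree of $v_{j-N}$, at distance less than $2N$ from $v_{j-N}$.

Call $W_i$ and $W_j$ *alike* if a bijective renaming $\varphi$ of constants maps $W_j$ onto $W_i$, preserves labels, and satisfies $\varphi(v_{j-e})=v_{i-e}$ for $0\le e\le N$. A window has fewer than $b^{2N}$ clauses. So the number of classes of alike windows has a bound $\tau$ that is computable from $N$, $b$ and $\lambda$.

Put $K(N,b,\lambda)=(N+1)(\tau+1)$. Among the indices $N+1,\,2(N+1),\dots,(\tau+1)(N+1)$ there are $i<j$ with alike windows. Note that $j-i>N$. Let $\varphi$ be the corresponding renaming, and let $\Lambda$ be the lasso obtained from $T_j$ by replacing $v_j$ by $v_i$.

Let $S\subseteq\Lambda$ have at most $N$ clauses, and let $S'\subseteq T_j$ consist of the same clauses before the replacement. Let $t<j$ be the largest index such that the clause of $v_t$ is not in $S'$. One of the $N+1$ clauses of $v_{j-N-1},\dots,v_{j-1}$ is missing from $S'$, so
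$$t\ge j-N-1\ge i.$$
If $t=j-1$, then $S=S'\subseteq T$, and the identity is a homomorphism. Assume from now on that $t<j-1$.

Let $S_1$ consist of the clauses of those atoms $x$ in the subtree of $v_{t+1}$ for which every atom on the path from $v_{t+1}$ to $x$, ends included, has its clause in $S'$. By the choice of $t$, the clause of $v_{j-1}$ belongs to $S_1$. We make two observations.

- *$S_1\subseteq W_j$.* Since $|S'|\le N$, every head in $S_1$ is at distance less than $N$ from $v_{t+1}$. Moreover, $j-N\le t+1\le j-1$. So every such head lies in the subtree of $v_{j-N}$, at distance less than $2N$ from it.
- *No constant occurs both in $S_1$ and in $S'\setminus S_1$.* Suppose that $x$ occurs in two clauses of $S'$. These are its own clause and that of its parent. The clause of $v_t$ is not in $S'$, so $x\ne v_{t+1}$. By the definition of $S_1$, either both clauses belong to $S_1$ or neither does.

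Let $g$ agree with $\varphi$ on the constants of $S_1$, and let it be the identity elsewhere. By the two observations, $g$ maps $S_1$ into $W_i\subseteq T$ and fixes $S'\setminus S_1$. So $g$ maps $S'$ into $T$.

All constants of $S_1$ lie in the subtree of $v_{t+1}$, and $i\le t$. Hence $g(v_0)=v_0$ and
$$g(v_i)=v_i=\varphi(v_j)=g(v_j).$$
Replacing $v_j$ by $v_i$ therefore does not change the image of any clause. Thus $g$ maps $S$ into $T$ as well. □

**Theorem 2.** A meta-interpreter $M$ is non-improving if and only if $\mathrm{ht}_M(\Lambda)=\infty$ for every lasso $\Lambda$.

In that case, for $N,\lambda\ge1$ and $b\ge2$, and for every $P$ with at most $b$ atoms in each body and at most $\lambda$ labels,
$$\mathrm{ht}(P,Q)\ge b^{K(N,b,\lambda)}\quad\text{implies}\quad\mathrm{ht}_M(P,Q)\ge N.\tag{1}$$

*Proof.* The condition is necessary because lassos do not terminate. For the converse it suffices to prove (1), since $N$ is arbitrary.

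Write $K=K(N,b,\lambda)$. By Lemma 5, some trace program with $b^K$ clauses has a homomorphism to $(P,Q)$. Fewer than $b^K$ of its atoms have depth less than $K$, so one of its heads has depth at least $K$. The clauses preceding the clause of that head form an open trace program $T$ whose spine has length at least $K$. It also has a homomorphism to $(P,Q)$.

Let $\Lambda$ be the lasso given by Lemma 6. By assumption, $\mathit{solve}(v_0,\bar u)$ has an LD-derivation of length $N$ in $M\cup\mathrm{ce}(\Lambda)$. The facts of $\mathrm{ce}(\Lambda)$ that it uses encode a set $S$ of at most $N$ clauses. Two applications of Lemma 2 give
$$N\le\mathrm{ht}_M(S,v_0)\le\mathrm{ht}_M(T)\le\mathrm{ht}_M(P,Q).\qquad\square$$

Theorem 2 does not assume separation, and the bound in (1) does not depend on $M$.

### 4.3 Preserving LD-termination

**Theorem 3.** For every meta-interpreter $M$ the following are equivalent.

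1. $M$ preserves termination on separated programs.
2. $M$ preserves termination on propositional programs.
3. $\mathrm{ht}_M(U_d^F,p_d)<\infty$ for all $d$ and all finite $F\subseteq L$, and $\mathrm{ht}_M(\Lambda)=\infty$ for all lassos $\Lambda$.

*Proof.* Propositional programs are separated, so 1 implies 2. The programs in 3 are propositional, the pairs $(U_d^F,p_d)$ terminate by Lemma 3, and lassos do not terminate. So 2 implies 3. Finally, 3 implies 1 by Theorems 1 and 2. □

**Example 4.** The goal-list meta-interpreter is the following program.

```
solve(Q) ← run([Q]).
run([]).
run([A|G]) ← clause(A,B), append(B,G,G1), run(G1).
```

Let $(P,Q)$ be propositional. Every call to *run* then has a ground list as its argument. If the list is non-empty, the call leads in finitely many steps to exactly the calls for its LD-resolvents. So this meta-interpreter preserves termination on propositional programs.

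Now consider Example 2, again for propositional $(P,Q)$. Each call to *run* terminates, because its lists are ground and its second argument decreases. The call $\mathit{run}([Q],s^r(0),\mathit{more})$ succeeds if and only if $Q$ has an LD-derivation of length $r$ that ends in a non-empty query. The meta-program diverges if and only if this happens for every $r$, that is, if and only if $\mathrm{ht}(P,Q)=\infty$.

By Theorem 3, both meta-interpreters preserve termination on all separated programs. □

The next two examples show that neither separation nor definiteness of $M$ can be dropped from Theorems 1 and 3.

**Example 5.** Add the following clauses to $M_0$.

```
solve(r(X)) ← down(X).
down(s(X))  ← down(X).
```

They are never applied on a propositional program, so termination is preserved there. The query $r(X)$ terminates in the program consisting of the fact $r(X)$. However, $\mathit{solve}(r(X))$ does not terminate. □

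**Example 6.** Add the following clauses to $M_0$, where *member* has its usual definition and $\neg$ is negation as failure.

```
solve(A)  ← clause(A,(B,C)), walk(C,[]).
walk(A,V) ← ¬member(A,V), clause(A,B), walk(B,[A|V]).
```

On a propositional program every call to *walk* is ground. It fails finitely, because $V$ lists distinct clause heads. So termination is preserved on propositional programs.

In the separated program $\{a\leftarrow b,r(0);\ \ r(X)\leftarrow r(s(X))\}$ the query $a$ fails finitely. However, $\mathit{solve}(a)$ calls $\mathit{walk}(r(0),[\,])$, which diverges. □

## 5 Double extended meta-interpreters

For the class studied by Serebrenik and De Schreye, non-improvement has a simpler characterisation. Their class generalises the extended meta-interpreters of Martens and De Schreye (1995).

**Definition 9** (Serebrenik and De Schreye 2005). A meta-interpreter $D$ is *double extended* if it consists of the clauses
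$$
\begin{aligned}
\mathit{solve}(\mathit{true},\bar t_1)&\leftarrow C_1.\\
\mathit{solve}((A,B),\bar t_2)&\leftarrow E_1,\ \mathit{solve}(A,\bar t_3),\ E_2,\ \mathit{solve}(B,\bar t_4),\ C_2.\\
\mathit{solve}(A,\bar t_5)&\leftarrow E_3,\ \mathit{clause}(A,B,\bar s),\ E_4,\ \mathit{solve}(B,\bar t_6),\ C_3.
\end{aligned}
$$
and of clauses for *auxiliary* predicates, in which neither *solve* nor *clause* occurs. The $C_i$ and $E_i$ are possibly empty conjunctions of auxiliary atoms.

We use their non-violation theorem, which does not require separation.

**Proposition 1** (Serebrenik and De Schreye 2005, Section 5.1). Let $D$ be double extended and let $Q$ terminate in $P$. Suppose that every auxiliary atom selected in the LD-tree of $\mathit{solve}(Q,\bar u)$ in $D\cup\mathrm{ce}(P)$ terminates. Then $\mathrm{ht}_D(P,Q)<\infty$.

Unlike the meta-interpreter of Example 3, a double extended one reads a trace program in order.

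**Lemma 7.** Let $D$ be double extended, and let $T$, $c_i$ and $G_i$ be as in Definition 7. Consider a finite LD-derivation of $\mathit{solve}(v_0,\bar u)$ in $D\cup\mathrm{ce}(T)$. For some $i$, the facts of $\mathrm{ce}(T)$ that it uses are those of $c_1,\dots,c_i$, once each and in this order. Moreover:

1. if its last query is empty, then $G_i$ is empty;
2. if its last query begins with a *solve*- or *clause*-atom, then the first argument of that atom is a ground body term;
3. if that argument is a fresh constant, then it is the first atom of $G_i$.

*Proof.* The third clause of $D$ introduces a *clause*-atom and a *solve*-atom. Call the latter *waiting* until the former has been resolved. A waiting atom is never selected, because its *clause*-atom stands to its left.

We prove the statement on $c_1,\dots,c_i$ by induction on the length of the derivation, together with the following invariant. The first arguments of the *clause*-atoms and of the non-waiting *solve*-atoms are ground body terms, and their atoms, read from left to right, form $G_i$. The invariant holds initially, and it implies 1–3.

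A step on an auxiliary atom changes no ground term and introduces no *solve*- or *clause*-atom. A step with the first clause of $D$ removes the term *true*. A step with the second splits a conjunction into its two parts. A step with the third moves a term from a *solve*-atom to a *clause*-atom. None of these steps changes the sequence of atoms.

Finally, suppose that $\mathit{clause}(t,\dots)$ is resolved. Then $t$ is a head of $T$, and by the invariant it is the first atom of $G_i$. Its only clause is $c_{i+1}$. The first argument of the associated waiting atom becomes the body term of $c_{i+1}$, so the atoms now form $G_{i+1}$. □

**Definition 10.** $D$ *reaches the tip* of an open trace program $T$ if the LD-tree of $\mathit{solve}(v_0,\bar u)$ in $D\cup\mathrm{ce}(T)$ has a selected *clause*-atom whose first argument is the tip.

**Theorem 4.** A double extended meta-interpreter $D$ is non-improving if and only if, for every open trace program $T$, either $D$ reaches the tip of $T$ or $\mathrm{ht}_D(T)=\infty$.

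*Proof.* Assume the condition, and let $T$ be open with $r$ clauses. The tip is the first atom of $G_i$ only for $i=r$. By Lemma 7, a derivation that reaches the tip has therefore used all $r$ clauses. In either case $\mathrm{ht}_D(T)\ge r$.

Let $Q$ be non-terminating in $P$. For every $r$, Lemma 5 gives a trace program with $r+1$ clauses and a homomorphism to $(P,Q)$. Its first $r$ clauses form an open trace program. Lemma 2 now gives $\mathrm{ht}_D(P,Q)\ge r$ for every $r$.

Conversely, suppose that $\mathrm{ht}_D(T)<\infty$ and that $D$ does not reach the tip $v$ of $T$. Let $P=T\cup\{v\leftarrow v\}$, with any label on the new clause. By Lemma 7, every *clause*-atom selected in the LD-tree for $T$ has a ground first argument, and by assumption this argument differs from $v$. So the new fact applies nowhere in that tree, and the LD-tree for $P$ is the same finite tree. But $v_0$ does not terminate in $P$. □

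Call $D$ *complete* if $\mathit{solve}(Q,\bar u)$ has a refutation in $D\cup\mathrm{ce}(P)$ whenever $Q$ has one in $P$. Nothing is required of the computed answers.

**Corollary 1.** Let $D$ be double extended. If $\mathit{solve}(v_0,\bar u)$ fails finitely on no closed trace program, then $D$ is non-improving. In particular, every complete double extended meta-interpreter is non-improving.

*Proof.* Let $T=\{c_1,\dots,c_r\}$ be open. Extend it to a closed trace program by adding a fact for each atom of $G_r$, so that $c_{r+1}$ is the fact for the tip. On the extended program, $D$ has a derivation that is successful or infinite.

Suppose that this derivation uses $c_{r+1}$. By Lemma 7, the part before that step uses only clauses of $T$. So $D$ reaches the tip of $T$.

Otherwise, by Lemma 7, the whole derivation uses only clauses of $T$ and is not successful. So $\mathrm{ht}_D(T)=\infty$. In both cases the condition of Theorem 4 holds. □

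**Corollary 2.** Let $D$ be double extended, and suppose that its auxiliary calls terminate for all interpreted programs and queries. Then $D$ preserves termination if and only if it reaches the tip of every open trace program. This holds in particular if $D$ succeeds on every closed trace program.

*Proof.* By Proposition 1, $D$ is non-violating. In particular, $\mathrm{ht}_D(T)<\infty$ for every trace program $T$. Apply Theorem 4 and Corollary 1. □

We now compare Corollary 1 with the non-improvement theorem of Serebrenik and De Schreye (2005, Section 5.2). Their conditions on a *restricted* meta-interpreter and query provide the following.

- **(R1)** When a *solve*- or *clause*-atom is unified with a head, the extra arguments on one of the two sides are distinct free variables. We read "free" as excluding the meta-variables $A$ and $B$.
- **(R2)** The calls in the $C_i$ and $E_i$ do not fail.
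- **(R3)** The answers to the $E_i$ do not instantiate $A$ or $B$.

These conditions imply the hypothesis of Corollary 1. Indeed, suppose that the LD-tree for a closed trace program is finite. Resolve $\mathit{solve}(t,\dots)$ with the first, second or third clause, according as $t$ is *true*, a conjunction or an atom. By (R1) these steps succeed. By (R2) and finiteness, each auxiliary call has a refutation, which we follow. By (R1) and (R3), $B$ is still unbound when *clause* is called. That call succeeds by (R1), since every atom has a clause. The branch thus ends in success.

So, for encodings as in Definition 2, their theorem is a special case of Corollary 1. None of the three conditions is necessary.

**Example 7.** The following meta-interpreter, with $\bar u=([\,],0,N)$, records the ancestors of a goal and counts resolution steps in an accumulator.

```
solve(true,V,N,N).
solve((A,B),V,N0,N) ← solve(A,V,N0,N1), solve(B,V,N1,N).
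solve(A,V,N0,N)     ← clause(A,B), solve(B,[A|V],s(N0),N).
```

It violates (R1). Now insert `member(X,[A|V]), X = A` before the call to *clause*, so that a goal may optionally be unified with an ancestor. The result violates (R2) and (R3) as well.

Both versions succeed on every closed trace program, the second by choosing the first element of the list. The auxiliary calls terminate, since $V$ is always a list of fixed length. By Corollary 2, both versions preserve termination on all programs. □

## 6 Deciding termination preservation

In this section $L$ is finite, and the input consists of $M$, $\bar u$ and $L$. Non-violation and non-improvement have symmetric definitions, but they lie at different levels of the arithmetical hierarchy.

**Theorem 5.**

1. Non-improvement is $\Pi^0_1$-complete.
2. Non-violation on separated programs and termination preservation on separated programs are both $\Pi^0_2$-complete.

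The lower bounds hold for double extended meta-interpreters. In 1, the auxiliary predicates may be defined by facts alone.

*Proof.* The relation $\mathrm{ht}_M(P,Q)\ge N$ is decidable, and lassos can be enumerated up to renaming. By Theorem 2, non-improvement says that $\mathrm{ht}_M(\Lambda)\ge N$ for all $\Lambda$ and $N$. By Theorem 1, non-violation on separated programs says that for every $d$ there is an $N$ with $\mathrm{ht}_M(U_d^L,p_d)<N$. This gives the upper bounds.

For the lower bounds we use deterministic counter machines, with any number of counters. Non-halting on a given input is $\Pi^0_1$-complete, and halting on all inputs is $\Pi^0_2$-complete. Represent configurations by ground terms, with counters in successor notation. The transition relation is then defined by finitely many facts for a predicate *step*.

For 1, start the following meta-interpreter with the initial configuration.

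```
solve(true,X).
solve((A,B),X) ← solve(A,X), solve(B,X).
solve(A,X)     ← step(X,Y), clause(A,B), solve(B,Y).
```

If the machine never halts, this meta-interpreter succeeds on every closed trace program, so it is non-improving by Corollary 1. If the machine halts, it terminates on the lasso $\{v_0\leftarrow v_0\}$.

For 2, take the initial argument $0$ and replace the third clause by

```
solve(A,X) ← run(conf(start,X,0,...,0)), clause(A,B), solve(B,s(X)).
```

Define *run* by a fact for the halting state and the clause `run(X) ← step(X,Y), run(Y)`.

If the machine halts on all inputs, every call to *run* terminates and succeeds. Termination is then preserved by Corollary 2. Otherwise let $m$ be the least input on which the machine diverges. The meta-interpreter then diverges on the terminating propositional program $\{v_0\leftarrow v_1;\ \dots;\ v_{m-1}\leftarrow v_m\}$. □

The first meta-interpreter in this proof is non-violating by Proposition 1. So termination preservation is undecidable even when the auxiliary predicates are non-recursive. It becomes decidable if function symbols are excluded as well.

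**Definition 11.** A double extended meta-interpreter $D$ is *flat* if

- its auxiliary predicates are non-recursive, and
- every argument in $D$, $\bar u$ and $L$ is a variable or a constant, except for the first argument $(A,B)$ in the head of the second clause.

The extra arguments of a flat meta-interpreter may still hold goals and bodies of the interpreted program, pass them on, and unify them. The interpreted programs remain unrestricted.

**Theorem 6.** Termination preservation is decidable in doubly exponential time for flat meta-interpreters. For each fixed number $n\ge1$ of extra arguments of *solve*, it is EXPTIME-complete.

*Proof.* The upper bounds are proved in Appendix A, by recognising the condition of Corollary 2 with a tree automaton. The lower bound is proved in Appendix B. □

## 7 Conclusion

We have shown that, for definite meta-interpreters and separated programs, termination preservation is determined by two explicit families of propositional programs. The criterion for non-improvement holds without separation. For double extended meta-interpreters it takes a simpler form, which follows from completeness and is decidable in the flat case.

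The closest earlier work is that of Pedreschi and Ruggieri (1997) and of Serebrenik and De Schreye (2005). The problem, the class of double extended meta-interpreters and the goal of reusing termination proofs are taken from the latter paper. We know of no later general criterion for termination preservation. Vandenbroucke and Schrijvers (2021) prove soundness and a conditional form of completeness for one particular meta-interpreter. Gallagher et al. (2026) prove that big-step and small-step Horn clause derivations agree with respect to success.

Several of our tools have a history of their own.

- The level mappings and models of Section 4.1, and the idea of reading them off LD-trees, are due to Apt and Pedreschi (1993).
- Reasoning about positive queries through homomorphisms goes back to Chandra and Merlin (1977).
- The programs $U_d^F$ play a role similar to that of the duals of trees in Nešetřil and Tardif (2000).
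- Reducing all inputs to a class of test inputs is in the spirit of the zero-one principle for sorting networks (Knuth 1973) and of data independence (Wolper 1986).
- Appendix A combines the bottom-up computation of answers of Falaschi et al. (1989) with the use of tree automata for function-free proof trees by Chaudhuri and Vardi (1997).

Our results do not extend those of Serebrenik and De Schreye on negation and on the ground representation. Example 6 shows that any extension of Theorem 3 to normal meta-interpreters must limit the use of negation.

## Appendix A Termination preservation is decidable for flat meta-interpreters

Let $D$ be flat. Its auxiliary calls terminate. By Corollary 2, we have to decide whether $D$ reaches the tip of every open trace program $T$.

**Reaching the tip as a success property.** Let *reach* and *tip* be new predicates, and let $v$ be the tip of $T$. Add to $D\cup\mathrm{ce}(T)$ the fact $\mathit{tip}(v)$ and the clauses
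$$
\begin{aligned}
\mathit{reach}((A,B),\bar t_2)&\leftarrow E_1,\ \mathit{reach}(A,\bar t_3).\\
\mathit{reach}((A,B),\bar t_2)&\leftarrow E_1,\ \mathit{solve}(A,\bar t_3),\ E_2,\ \mathit{reach}(B,\bar t_4).\\
\mathit{reach}(A,\bar t_5)&\leftarrow E_3,\ \mathit{clause}(A,B,\bar s),\ E_4,\ \mathit{reach}(B,\bar t_6).\\
\mathit{reach}(A,\bar t_5)&\leftarrow E_3,\ \mathit{tip}(A).
\end{aligned}
$$

Consider a ground derivation from $\mathit{solve}(t,\bar r)$ to a query that begins with $\mathit{clause}(v,\dots)$. It applies a clause of $D$ and refutes a prefix of the body. The next body atom is then either the *clause*-atom in question or a *solve*-atom from which that atom descends. The four clauses above list exactly these possibilities.

By induction on length, such a derivation exists if and only if $\mathit{reach}(t,\bar r)$ has a ground refutation. By Lemmas 1 and 7, $D$ therefore reaches the tip if and only if some ground instance of $\mathit{reach}(v_0,\bar u)$ has a refutation.

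**Trace programs as trees.** Starting from $v_0$, we build a tree in which every node has a ground *term*.

- The term *true* gives a leaf marked `true`.
- A conjunction $(t_1,t_2)$ gives a node marked `and`, with children for $t_1$ and $t_2$.
- An atom that has a clause gives a node marked with the label of that clause. Its single child is the node for the body term.
- The tip gives a leaf marked `tip`. Any other atom without a clause gives a leaf marked `open`.

Different nodes have different terms, except for the leaves marked `true`. The automata below read only the marks.

Call a node an *atom node* if it is marked `tip`, `open` or by a label. A marked tree comes from an open trace program exactly when the following conditions hold.

- The root and the left child of each `and` node are atom nodes, and no right child is marked `true`.
- There is exactly one `tip`. In preorder, all nodes marked by labels precede it, and all `open` leaves follow it.

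A deterministic tree automaton with a constant number of states checks these conditions.

**Answers at a node.** Let $\Gamma$ be the set of constants of $D$, $\bar u$ and $L$, including *true*. For each auxiliary predicate, compute a finite set of function-free *representatives*: atoms whose ground instances are exactly the ground atoms of that predicate having a refutation. This is done bottom-up in the order of dependency. For each clause, unify its body atoms with renamed representatives in all possible ways, and keep the resulting heads up to renaming.

For a node with term $t$ and for $p\in\{\mathit{solve},\mathit{reach}\}$, we define a set $\mathrm{Ans}_p(t)$ of $n$-tuples in the same way. First choose a clause for $p$ from the following table, and make the substitution shown.

| Mark | Clauses for *solve* | Clauses for *reach* | Substitution |
|---|---|---|---|
| `true` | first | none | none |
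| `and` | second | first, second | $A$ and $B$ become the terms of the children |
| a label | third | third | $A$ becomes $t$, and $B$ the term of the child |
| `tip` | none | fourth | $A$ becomes $t$ |
| `open` | none | none | none |

No other clause can begin a refutation of an atom $p(t,\dots)$, and the substitution shown is forced.

Next choose a partner, renamed apart, for each body atom. The partner is a representative, the relevant fact for *clause* or *tip*, or an atom formed from a tuple in the appropriate set $\mathrm{Ans}$ of a child. Unify all body atoms with their partners simultaneously. If this succeeds, put the resulting extra arguments of the head into $\mathrm{Ans}_p(t)$.

By induction on the tree and the defining property of most general unifiers, a ground atom $p(t,\bar r)$ has a refutation if and only if $\bar r$ is an instance of a tuple in $\mathrm{Ans}_p(t)$. Since $D$ is flat, each entry of such a tuple is a variable, an element of $\Gamma$, the term $t$, or the term of a proper descendant of the node.

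**The automaton.** We abstract a tuple in $\mathrm{Ans}_p(t)$ as follows. Keep the elements of $\Gamma$. Replace $t$ by a symbol $\star$, unless $t$ is *true*. Replace the other ground entries injectively by symbols $\#_1,\#_2,\dots$, and the variables by $X_1,X_2,\dots$, in order of first occurrence. There are at most $(|\Gamma|+2n+1)^n$ abstract tuples.

In the unifications above, every argument is a variable or a ground term. The outcome thus depends only on which of the ground terms are equal. Each clause contains at most one call for each child. The symbol $\star$ of a child denotes the term of that child. The symbols $\#_i$ of a child denote terms that differ from one another, from the elements of $\Gamma$, from the terms of the node and its children, and from the terms denoted by the symbols $\#_j$ of the other child.

Hence the abstract result can be computed from the mark of the node, the chosen clause and representatives, and the abstract tuples of the children.

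This defines a nondeterministic bottom-up tree automaton. Its states are the pairs $(p,\alpha)$, where $\alpha$ is an abstract tuple, and one further state. The further state is available at every node and is used for children that the chosen clause does not call.

By induction, $(p,\alpha)$ can be assigned to a node with term $t$ if and only if $\alpha$ abstracts a tuple in $\mathrm{Ans}_p(t)$. Declare $(\mathit{reach},\alpha)$ accepting if $\alpha$ unifies with a renamed copy of $\bar u$, where $\star$ and the $\#_i$ count as new constants. The automaton then accepts the tree of $T$ if and only if $D$ reaches the tip of $T$.

**Complexity.** Up to renaming, there are exponentially many function-free atoms over $\Gamma$ and the predicates of $D$. So there are exponentially many choices of partners for each clause, and the automaton can be built in exponential time. It has at most $2(|\Gamma|+2n+1)^n+1$ states.

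The subset construction decides whether it accepts all trees of open trace programs, in time exponential in the number of states and polynomial in the remaining data. The total time is doubly exponential in general, and singly exponential for fixed $n$. □

## Appendix B Termination preservation is EXPTIME-hard for flat meta-interpreters

Deciding whether a nondeterministic finite tree automaton accepts all trees is EXPTIME-complete (Seidl 1990; see also Comon et al. 2007). By the usual binary encoding of trees, we may assume that all symbols are nullary or binary.

Let $\mathcal A$ be such an automaton, read top-down. It has an initial state $z_0$ and rules of the forms $z\to\sigma$ and $z\to\sigma(z_1,z_2)$. Fix a nullary symbol $\sigma_0$. Let $L$ be the alphabet of $\mathcal A$, let the initial argument be *root*, and let $D$ have the following clauses.

```
solve(true,S)  ← stop(S).
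solve((A,B),S) ← split(S,S1,S2), solve(A,S1), solve(B,S2).
solve(A,S)     ← clause(A,B,X), next(S,X,S1), solve(B,S1).
```

The states and rules of $\mathcal A$ serve as constants, as do the new symbols *root*, *top*, *any* and *short*. The auxiliary predicates are defined by the following facts, in which $X$ is a variable.

- $\mathit{stop}(\mathit{any})$, $\mathit{split}(\mathit{any},\mathit{any},\mathit{any})$ and $\mathit{next}(\mathit{any},X,\mathit{any})$.
- $\mathit{stop}(\mathit{short})$ and $\mathit{next}(\mathit{short},X,\mathit{any})$.
- $\mathit{next}(\mathit{root},X,\mathit{top})$, $\mathit{stop}(\mathit{top})$, $\mathit{next}(\mathit{top},X,\mathit{any})$ and $\mathit{split}(\mathit{top},z_0,\mathit{any})$.
- $\mathit{next}(z,\sigma,\mathit{any})$ for each rule $z\to\sigma$.
- $\mathit{next}(z,\sigma,\rho)$ and $\mathit{split}(\rho,z_1,z_2)$ for each rule $\rho$ of the form $z\to\sigma(z_1,z_2)$.
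- $\mathit{split}(z,\mathit{any},\mathit{any})$, and $\mathit{next}(z,\sigma,\mathit{short})$ for every binary $\sigma$, whenever $z\to\sigma_0$ is a rule.

The meta-interpreter $D$ is flat, has $n=1$, and is built in polynomial time.

Consider a body term $t$ in a trace program such that the atoms of $t$, and all their descendants, have clauses. Then $\mathit{solve}(t,\mathit{any})$ succeeds. The call $\mathit{solve}(t,\mathit{short})$ succeeds if and only if $t$ is not a conjunction.

For such a term $t\ne\mathit{true}$, define a tree $\delta(t)$ as follows.

- If $t$ is an atom whose clause has a nullary label $\sigma$, then $\delta(t)=\sigma$.
- If $t$ is an atom whose clause has a binary label $\sigma$ and body term $(t_1,t_2)$, then $\delta(t)=\sigma(\delta(t_1),\delta(t_2))$.
- In all other cases $\delta(t)=\sigma_0$.

These three cases correspond to the last three groups of facts. By induction, $\mathit{solve}(t,z)$ succeeds if and only if $\mathcal A$ accepts $\delta(t)$ from the state $z$.

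If $\mathcal A$ accepts all trees, then $D$ succeeds on every closed trace program. So $D$ preserves termination by Corollary 2.

Suppose that $\mathcal A$ rejects some tree. Copying its shape and its symbols gives a closed trace program with a root $w$ such that $\delta(w)$ is that tree. Put a clause $v_0\leftarrow w,v$ in front, with new constants $v_0$ and $v$ and any label. The result is an open trace program with tip $v$. To reach the tip, $D$ must first refute $\mathit{solve}(w,z_0)$, which is impossible. By Corollary 2, $D$ does not preserve termination.

For $n>1$, add unused arguments to *solve*. □
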